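# ORDER-OPTIMAL COUPLINGS FOR CONTRAST-LEVEL REGRET CERTIFICATES WITH AN UNCERTAIN RBF LENGTH SCALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrast-level certificates transfer a posterior regret probability between Gaussian-process hyperparameters by coupling two posteriors and shifting the regret threshold. We determine, in the worst case over $N$ designs, how much a better coupling can reduce this shift. Every RBF design admits a Gaussian factor whose rows move at speed $O(\sqrt{\log N})$ in the log length scale, whatever its dimension or diameter. A Boolean cube shows that this order is necessary. For unit-amplitude priors whose log length scales differ by $r\le1$, the worst-case supremum-norm Wasserstein distance has order $\min\{r\log N,\sqrt{\log N}\}$, even though non-Gaussian couplings are allowed. For one squared output with means of order $\sqrt{\log N}$, bounded observation strength and residuals, and $N^{-c}\le r\le(\log N)^{-1/2}$, the worst-case optimal shift that controls all contrasts has order $r(\log N)^{3/2}$. In an example without observations, contrast-level certification needs $\Theta(\log N)$ length-scale cells. The lower bounds are asymptotic and do not apply to direct evaluation of the regret probability.

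## 1 INTRODUCTION

A regret probability computed under one kernel need not hold under another. Anonymous (2027), called the source paper below, addresses this for squared-norm losses. It places two posteriors on one probability space and bounds how far any loss contrast can move. That bound is subtracted from the regret tolerance, so its size determines how finely the hyperparameter family must be covered.

The bound depends on the coupling. The source paper uses a Fourier factor and notes in its Appendix B that the resulting constants are not optimal over couplings. Its Section 8 records logarithmic dependence on the number $N$ of designs when the coefficient envelopes are fixed, and warns that the envelopes may themselves grow. How fast must they grow under the best coupling? Could a nonlinear coupling do better than every Gaussian one?

We answer in three steps. First, an entropy inequality yields a coupling with speed $O(\sqrt{\log N})$ for every design geometry, and hence an explicit posterior transfer bound. Second, a Boolean cube gives a matching lower bound against arbitrary couplings. It survives conditioning on a small power of $N$ linear observations with moderate residuals. Third, we measure the resulting conservatism in the absence of observations. On the cube with a mean of order $\sqrt{\log N}$, expected regret changes more slowly than the optimal shift by at least a factor of order $\sqrt{\log N}$, and certification needs $\Theta(\log N)$ cells.

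We work in the source paper's model: finitely many designs, independent RBF channels with shared hyperparameters, known Gaussian noise and a fixed history. The upper bound covers this whole model. The lower bounds use one channel and dimension $\log_2N$.

## 2 RELATED WORK

**Regret certification.** Wilson (2024) certifies regret by posterior simulation. Capone et al. (2022) bound prediction error under unknown hyperparameters, and Tavory & Cohen (2026) screen a finite family of GP envelopes with e-values. The contrast decomposition and transfer inequality used here belong to the source paper. Pathwise conditioning follows Wilson et al. (2021).

**Couplings of Gaussian fields.** Beliaev & Maffucci (2019, Theorems 3.4 and 4.1) couple stationary fields through square roots of spectral densities and through transport of spectral measures. The source paper's factor is of the second type. For the RBF kernel in $\mathbb R^d$, the row speeds compare as follows.

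| Coupling | Speed in $\log\ell$ | Depends on |
|---|---|---|
| Rescaled Fourier features | $\lVert x_i\rVert/\ell$ | Diameter and origin |
| Spectral square root | $\sqrt{d/2}$ | Dimension |
| Theorem 1 | Any constant above $\sqrt{\frac12\log N}$ | Number of designs |

The first two can be smaller on particular designs, but can both be of order $\sqrt N$ on others.

**Bures geometry and entropy.** The cheapest mean-square motion of a Gaussian factor is given by the Bures metric (Bhatia et al., 2019), or equivalently by quantum Fisher information (Braunstein & Caves, 1994). Nishiyama & Hasegawa (2025) bound temporal Fisher information by entropy production divided by $2t^2$ for classical Langevin and jump processes. Lemma 8 is a matrix analogue of their inequality. It was also motivated by Kriegler's (2011) analyticity estimates for noncommutative semigroups.

**Lower bounds and comparison.** Covariances give mean-square lower bounds for arbitrary couplings (Gelbrich, 1990). On our example these give only $r\sqrt{\log N}$, whereas Theorem 3 gives $r\log N$. A similar square-root-logarithmic gain appears in the volume estimates of Carl & Pajor (1988). Proposition 6 adapts the smooth-maximum interpolation of Chatterjee (2005).

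## 3 A COUPLING FOR EVERY DESIGN GEOMETRY

Fix $N\ge2$ distinct designs $x_i\in\mathbb R^d$. For $\theta=(\log a,\lambda)$ with $\ell=e^\lambda$, let
$$K_\lambda(i,j)=\exp(-e^{-2\lambda}\|x_i-x_j\|^2/2),\qquad C_\theta=a^2K_\lambda\otimes I_m .$$
The response has prior $h\sim N(m_0,C_\theta)$, with $h(i)\in\mathbb R^m$. A history consists of a matrix $H$ and a value $y\in\mathbb R^n$ of $Hh+\sigma\xi$, where $\xi$ is standard Gaussian and $\sigma>0$. Write $V_\theta=HC_\theta H^\top+\sigma^2I$, and let $\mu_\theta$ be the posterior mean.

For a recommendation $i_\star$, the loss, contrasts and regret are
$$f_h(i)=\|h(i)\|^2/m,\qquad D_i(h)=f_h(i_\star)-f_h(i),\qquad R=\max_iD_i(h).$$
Let $p_\theta(\varepsilon)$ be the posterior probability that $R>\varepsilon$.

Call a shift $\eta$ **admissible** for $(\theta,\theta_0)$ at budget $\rho\in(0,1)$ if some coupling of the two posteriors satisfies
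$$\Pr\Big\{\max_i|D_i(h_\theta)-D_i(h_{\theta_0})|>\eta\Big\}\le\rho .$$
Every admissible shift gives the certificate
$$p_\theta(\varepsilon)\le p_{\theta_0}(\varepsilon-\eta)+\rho. \tag{1}$$
Let $\eta^*$ be the infimum of the admissible shifts.

The source paper uses Gaussian couplings $h_\theta=\mu_\theta+A_\theta Z$ with a common standard Gaussian $Z$. Each contrast then has the form $q_i+\langle b_i,Z\rangle+Z^\top T_iZ-\operatorname{tr}T_i$. Its Lemma 6 states that, for symmetric $T$ and $t>0$,
$$\Pr\Big\{\langle b,Z\rangle+Z^\top TZ-\operatorname{tr}T>2\sqrt{(\|T\|_{\rm HS}^2+\|b\|^2/2)t}+2\|T\|_{\rm op}t\Big\}\le e^{-t}.$$
Let $\Delta$ denote the difference between the two parameters, and put $t=\log(2(N-1)/\rho)$. A union bound shows that
$$\eta_{\rm conc}=\max_i\Big\{|\Delta q_i|+2\sqrt{(\|\Delta T_i\|_{\rm HS}^2+\|\Delta b_i\|^2/2)t}+2\|\Delta T_i\|_{\rm op}t\Big\} \tag{2}$$
is admissible. This is the two-sided shift of the source paper's Theorem 1, with exact displacements in place of envelopes. Its one-sided shift at budget $\rho<1/2$ is (2) at budget $2\rho$.

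Our lower bounds use the **cube** $\{0,\sqrt{2\log2}\}^d$, with $N=2^d$. Throughout, $c$, $C$ and $N_0$ are positive absolute constants.

**Theorem 1 (Coupling speed).**

*(a) For any design and any weights $\pi_i>0$ with $\sum_i\pi_i<1$, there is a smooth family of $N\times N$ matrices with $\Phi_\lambda\Phi_\lambda^\top=K_\lambda$ whose rows satisfy*
$$\|\partial_\lambda\Phi_\lambda(i)\|^2\le\tfrac12\log(1/\pi_i)\qquad\text{for all }i\text{ and }\lambda\in\mathbb R.$$

*(b) On the cube, every differentiable Hilbert-space factor of $K_\lambda$ has average squared row speed at least $\frac{\log2}{3}\log N$ at $\lambda=0$.*

For $N=2^d$, the optimal worst-case speed therefore lies between $0.48\sqrt{\log N}$ and $0.71\sqrt{\log N}$.

*Proof of (a).* Fix $\lambda$ and write $K'=\partial_\lambda K$. Since $K$ is positive definite, the solutions of $AK+KA^\top=K'$ are the matrices $A=(K'/2+\Omega)K^{-1}$ with $\Omega$ skew-symmetric. The functions
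$$z_i(\Omega)=(AKA^\top)_{ii}-\tfrac12\log(1/\pi_i)$$
are convex and bounded below. For every positive probability vector $w$, Lemma 8 in Appendix A and Jensen's inequality give an $\Omega$ with
$$\sum_iw_iz_i(\Omega)\le\tfrac12\sum_iw_i\log(\pi_i/w_i)\le\tfrac12\log\sum_i\pi_i<0. \tag{3}$$

Some $\Omega$ makes every $z_i$ negative. Otherwise the convex set $\{z:z\ge z(\Omega)\text{ for some }\Omega\}$ misses the open negative orthant. Separation then gives a probability vector $w$ with $\sum_iw_iz_i(\Omega)\ge0$ for all $\Omega$. Because the $z_i$ are bounded below, mixing $w$ with a small enough multiple of the uniform vector contradicts (3).

This $\Omega$ also works on a neighborhood of $\lambda$. By convexity, a smooth partition of unity produces a smooth $A(\lambda)$ that works everywhere. Solve $\Phi'=A\Phi$ with $\Phi_0=K_0^{1/2}$. Both $\Phi\Phi^\top$ and $K$ solve $Y'=AY+YA^\top$ with the same initial value, so they coincide. Finally, $\Phi'\Phi'^\top=AKA^\top$. □

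Part (b) is proved in Appendix C.1.

## 4 EVENT TRANSFER AFTER OBSERVATIONS

Let $r=\|\theta-\theta_0\|_\infty$. Taking suprema over the segment between the two parameters, put
$$a_+=\sup a,\qquad \beta=\sup\max_i\frac{\|\mu(i)\|}{\sqrt m},\qquad \zeta=\sup\frac{\|V^{-1/2}(y-Hm_0)\|}{\sqrt m}.$$
Suppose $H$ involves the responses at no more than $k$ designs, where $1\le k\le N$. Its observation strength is
$$S=\frac{a_+}{\sigma}\sup\{\|Hv\|:\max_i\|v(i)\|\le1\}.$$
For $j$ evaluations of the full response vector, $S\le a_+\sqrt j/\sigma$. Without observations, $S=\zeta=0$.

**Theorem 2 (Geometry-free shift).** *Let $\Gamma_j=(1+\frac12\log(3j))^{1/2}$ and $\delta=a_+r(\Gamma_N+S\Gamma_k)$. For every design and history, some Gaussian coupling satisfies*
$$\eta^*\le\eta_{\rm conc}\le4\delta\Big\{a_++2\beta\zeta+2(a_++\beta+2a_+\zeta)\sqrt{t/m}+2a_+t/m\Big\}.$$
*In particular, for fixed $\rho$ and bounded $a_+,S,\zeta$,*
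$$\eta_{\rm conc}=O\big(r(\beta+\sqrt{\log N})\log N\big). \tag{4}$$

Appendix B gives the proof. The coupling never has to be computed: certificate (1) needs only this bound and the posterior at $\theta_0$.

## 5 A LOWER BOUND OVER ALL COUPLINGS

Theorem 1(b) controls mean squares, and a union bound over designs costs a further $\sqrt{\log N}$. A nonlinear coupling might avoid that cost by spreading the displacement evenly. The next theorem rules this out.

**Theorem 3 (Unavoidable displacement).** *Take the cube with $N\ge N_0$, $m=a=1$, and any prior mean and noise level. Let $0\le\lambda<\lambda'\le1$ with $r=\lambda'-\lambda\ge N^{-c}$. Fix any history with $n+\zeta^2\le N^c$. Under every coupling $(h,h')$ of the two posteriors, with probability at least $1-N^{-c}$,*
$$\|h-h'\|_\infty\ge c\min\{r\log N,\sqrt{\log N}\}.$$
*If both posterior means are at least $B\ge4\sqrt{\log N}$ at every design, then with the same probability, for every recommendation,*
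$$\max_i|D_i(h)-D_i(h')|\ge cB\min\{r\log N,\sqrt{\log N}\}.$$

The proof, in Appendix C.2, tests $h-h'$ against the rare peaks of the high-frequency part of $h$.

The two bounds match. In the setting of Theorem 3, take $m_0\equiv5\sqrt{\log N}$, a fixed $\rho\in(0,1)$ and bounded $S,\zeta$. Appendix B shows that the posterior mean is within $\zeta$ of $m_0$ at every design. Hence, for large $N$,
$$\eta^*\asymp r(\log N)^{3/2}\qquad\text{for }N^{-c}\le r\le(\log N)^{-1/2}. \tag{5}$$

For the responses themselves, the worst-case order is known for all $r\le1$.

**Corollary 4 (Wasserstein modulus).** *Let $W(\lambda,\lambda')$ be the infimum of $\mathbb E\|h-h'\|_\infty$ over all couplings of $N(0,K_\lambda)$ and $N(0,K_{\lambda'})$. For $N\ge2$ and $0<r\le1$, the supremum over $N$-point designs in all dimensions satisfies*
$$\sup W(0,r)\asymp\min\{r\log N,\sqrt{\log N}\}.$$

A change of $(\log N)^{-1/2}$ in the log length scale can thus force two fields as far apart, up to a constant, as independent draws. A change of $r\le1$ in the log amplitude costs only $O(r\sqrt{\log N})$, by rescaling the draw.

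For the source paper's formula, no positive mean is needed.

**Proposition 5 (Zero mean).** *Take the cube with $N\ge N_0$, $m=a=1$, $m_0=0$ and no observations. For $0\le\lambda<\lambda'\le1$ and $r=\lambda'-\lambda$, every Gaussian coupling has*
$$\eta_{\rm conc}\ge c\min\{r(\log N)^{3/2},\log N\}.$$

This matches (4) at $\beta=0$ when $r\le(\log N)^{-1/2}$. Appendix C.3 proves Corollary 4 and Proposition 5.

## 6 INTRINSIC SENSITIVITY AND COVER SIZE

The contrasts must move by the amount in (5), but regret moves less on average.

**Proposition 6 (Expected regret).** *Without observations, for every design, prior mean, channel count and fixed amplitude,*
$$|\mathbb E_\lambda R-\mathbb E_{\lambda'}R|\le|\lambda-\lambda'|\Big(2a^2+2a\beta\sqrt{2\log N/m}\Big).$$

In example (5) without observations, this is $O(r\log N)$. The gap to $r(\log N)^{3/2}$ therefore comes from controlling all contrasts at once. No choice of coupling or concentration inequality removes it.

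**Corollary 7 (Cover size).** *Fix a risk level $\alpha\in(0,1/2)$. Take the cube with $m=a=1$, $m_0\equiv5\sqrt{\log N}$ and no observations. For large $N$ there is a tolerance $\varepsilon>0$ such that $p_\lambda(\varepsilon)\le\alpha/4$ for every $\lambda\in[0,1]$. Certifying $p_\lambda(\varepsilon)\le\alpha$ on $[0,1]$ through (1), with one anchor $\theta_0$ in each cell and exact anchor probabilities, requires $\Omega(\log N)$ cells under any couplings. Conversely, $O(\log N)$ cells suffice. The constants depend only on $\alpha$.*

Appendix D proves both statements.

## 7 DISCUSSION AND LIMITATIONS

The coefficient envelopes in contrast-level transfer can be made independent of dimension and diameter, at the price of a factor $\sqrt{\log N}$. That factor is necessary in the worst case.

**Scope of the lower bounds.** The constants in Theorem 3 are small, so it describes growth rather than a practical threshold. It does not restrict methods that compare regret laws directly or discard competitors. At zero mean, our lower bound for contrasts covers only formula (2). We do not claim sharp dependence on $m$, $S$ or $\zeta$.

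**Other kernels.** The extra factor is absent for Matérn kernels of fixed smoothness $\nu$. Such a kernel is a mixture of RBF kernels with log length scale $\lambda+\frac12\log(Y/\nu)$, where $Y\sim\mathrm{Gamma}(\nu,1)$. This location family has Fisher information $4\nu$. Weighting the RBF features by the square root of its density gives a factor with speed $\sqrt\nu$ on every design.

## A THE ENTROPY INEQUALITY

**Lemma 8.** *For every $\lambda$ and every positive probability vector $w$, there is a real matrix $A$ with $AK_\lambda+K_\lambda A^\top=\partial_\lambda K_\lambda$ and*
$$\sum_iw_i(AK_\lambda A^\top)_{ii}\le\tfrac12\sum_iw_i\log(1/w_i).$$

*Proof.* For $s>0$ put $Q_s(i,j)=\sqrt{w_iw_j}\,e^{-s\|x_i-x_j\|^2}$. This matrix is positive definite with trace one. Dots denote derivatives in $s$.

Let $X_l$ be the diagonal matrix of the designs' $l$th coordinates. Define $\partial_lY=\mathrm i(X_lY-YX_l)$ and $\mathcal L=\sum_l\partial_l^2$. Each $\partial_l$ obeys the product rule, preserves Hermitian matrices and satisfies $\operatorname{tr}(Y_1\partial_lY_2)=-\operatorname{tr}((\partial_lY_1)Y_2)$. Entrywise computation gives $\dot Q=\mathcal LQ$.

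Let $L$ be the unique real symmetric solution of $LQ+QL=2\dot Q$, and set
$$J(s)=\operatorname{tr}(QL^2)=\operatorname{tr}(L\dot Q),\qquad E(s)=-\operatorname{tr}(Q\log Q).$$
Below, matrix entries are taken in an eigenbasis of $Q$, with eigenvalues $\kappa_j$.

Differentiate $J=2\operatorname{tr}(L\dot Q)-\operatorname{tr}(L^2Q)$. The terms containing $\dot L$ cancel by the equation for $L$. Moving $\mathcal L$ across the trace gives
$$\begin{aligned}\dot J&=2\operatorname{tr}((\mathcal LL)\dot Q)-\operatorname{tr}(\mathcal L(L^2)Q)\\&=\operatorname{tr}\big(Q[(\mathcal LL)L+L\,\mathcal LL-\mathcal L(L^2)]\big)\\&=-2\sum_l\operatorname{tr}(Q(\partial_lL)^2)=-\sum_{l,j,k}(\kappa_j+\kappa_k)|(\partial_lL)_{jk}|^2 .\end{aligned}$$
Similarly,
$$\begin{aligned}\dot E=\sum_l\operatorname{tr}(\partial_lQ\,\partial_l\log Q)&=\sum_{l,j,k}|(X_l)_{jk}|^2(\kappa_j-\kappa_k)(\log\kappa_j-\log\kappa_k)\\&\ge\sum_{l,j,k}\frac{2|(\partial_lQ)_{jk}|^2}{\kappa_j+\kappa_k},\end{aligned}$$
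because the logarithmic mean is at most the arithmetic mean.

Since $J=-\sum_l\operatorname{tr}(\partial_lL\,\partial_lQ)$, Cauchy–Schwarz gives $J^2\le(-\dot J)\dot E/2$. For $s\ge s_0>0$, the inequality $2xy-y^2\le x^2$ then yields
$$\frac{d}{ds}\big[(s-s_0)^2J\big]\le2(s-s_0)\sqrt{-\dot J}\sqrt{\dot E/2}+(s-s_0)^2\dot J\le\dot E/2 .$$
Integrate, use $E(s_0)\ge0$ and let $s_0\downarrow0$. This proves $s^2J(s)\le E(s)/2$. The diagonal $w$ of $Q$ is a doubly stochastic image of its eigenvalues, so concavity gives $E(s)\le\sum_iw_i\log(1/w_i)$.

Finally take $s=e^{-2\lambda}/2$, so that $\partial_\lambda Q=-s(LQ+QL)$. With $\Lambda=\operatorname{diag}(\sqrt{w_i})$, set $A=-s\Lambda^{-1}L\Lambda$. Then $AK+KA^\top=\Lambda^{-1}(\partial_\lambda Q)\Lambda^{-1}=\partial_\lambda K$, and $\operatorname{tr}(\Lambda AKA^\top\Lambda)=s^2J(s)$. □

## B POSTERIOR COEFFICIENT BOUNDS

Apply Theorem 1(a) with weight $1/(3k)$ on the designs involved in $H$ and weight $1/(3N)$ on the others. Put $F=a\Phi_\lambda\otimes I_m$, with row block $F_i$ at design $i$. Primes denote derivatives in the direction $(\theta-\theta_0)/r$.

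Each row of $\Phi_\lambda$ has unit norm and is therefore orthogonal to its derivative. In operator norm, $\|F_i\|\le a_+$ and $\|F_i'\|\le a_+\Gamma_N$. At designs involved in $H$, $\|F_i'\|\le a_+\Gamma_k$.

Define
$$M=[HF/\sigma,\ I_n],\quad M^+=M^\top(MM^\top)^{-1},\quad\Pi=I-M^+M,\quad\omega=M^+(y-Hm_0)/\sigma .$$
Then $\|M^+\|\le1$, $\|M'\|\le S\Gamma_k$ and $\|\omega\|=\|V^{-1/2}(y-Hm_0)\|\le\sqrt m\,\zeta$. A standard Gaussian vector whose image under $M$ is conditioned to equal $(y-Hm_0)/\sigma$ has law $N(\omega,\Pi)$. The exact posterior is therefore
$$h(i)=\mu(i)+A_iZ,\qquad\mu(i)=m_0(i)+[F_i,0]\,\omega,\qquad A_i=[F_i,0]\,\Pi .$$
In particular, $\|\mu(i)-m_0(i)\|\le a_+\sqrt m\,\zeta$.

Differentiating $M\Pi=0$ gives $(I-\Pi)\Pi'=-M^+M'\Pi$. The derivative of an orthogonal projection is symmetric and block off-diagonal with respect to its range and kernel. Hence $\|\Pi'\|\le S\Gamma_k$.

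Since $M\omega$ is constant and $\Pi\omega=0$, we also have $\omega'=-M^+M'\omega-\Pi'\omega$. Hence $\|\omega'\|\le2S\Gamma_k\sqrt m\,\zeta$. Integration along the segment gives
$$\|A_i\|\le a_+,\qquad\|\Delta A_i\|\le\delta,\qquad\|\Delta\mu(i)\|\le2\sqrt m\,\zeta\delta .$$

The loss at design $i$ has quadratic coefficient $A_i^\top A_i/m$, linear coefficient $2A_i^\top\mu(i)/m$ and mean $(\|\mu(i)\|^2+\|A_i\|_{\rm HS}^2)/m$. Each $A_i$ has $m$ rows, and each contrast is a difference of two losses. Consequently,
$$\|\Delta T_i\|_{\rm op}\le\frac{4a_+\delta}{m},\qquad\|\Delta T_i\|_{\rm HS}\le\frac{4a_+\delta}{\sqrt m},$$
$$\|\Delta b_i\|\le\frac{4\delta(\beta+2a_+\zeta)}{\sqrt m},\qquad|\Delta q_i|\le4\delta(a_++2\beta\zeta).$$
Substitution in (2) proves Theorem 2. □

## C LOWER BOUNDS ON THE CUBE

### C.1 Spectrum and coupling speed

For functions on the cube, use $\langle v,v'\rangle=N^{-1}\sum_xv(x)v'(x)$ and its norm $\|\cdot\|_2$. Let $\chi_U$, $U\subseteq[d]$, be the orthonormal Walsh characters. The kernel factorizes over coordinates, so
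$$K_\lambda(x,x')=\sum_U\nu_\gamma(U)\chi_U(x)\chi_U(x'),$$
where
$$\nu_\gamma(U)=\gamma^{|U|}(1-\gamma)^{d-|U|},\qquad\gamma=\tfrac12\big(1-2^{-e^{-2\lambda}}\big).$$
The Walsh coefficients of a centered prior draw are independent Gaussians with variances $\nu_\gamma(U)$. We call $\nu_\gamma$ its spectral measure. Entrywise products of covariances correspond to convolution of spectral measures under symmetric difference. In particular, $\nu_\gamma*\nu_\gamma=\nu_{\gamma_2}$ with $\gamma_2=2\gamma(1-\gamma)$.

*Proof of Theorem 1(b).* The $U$th vector-valued Walsh coefficient of any factor has norm $\sqrt{\nu_\gamma(U)}$. By Parseval's identity, the average squared row speed is at least
$$\sum_U\Big(\partial_\lambda\sqrt{\nu_\gamma(U)}\Big)^2=\frac{d\,(\partial_\lambda\gamma)^2}{4\gamma(1-\gamma)} .$$
At $\lambda=0$ we have $\gamma=1/4$ and $\partial_\lambda\gamma=-(\log2)/2$. The bound equals $d(\log2)^2/3$. □

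For $0\le\lambda<\lambda'\le1$, the corresponding values satisfy $0.04\le\gamma'<\gamma\le1/4$ and $\gamma-\gamma'\ge cr$.

We need one binomial estimate. Let $0.04\le\gamma'<\gamma\le3/8$, $j=\lfloor\gamma d\rfloor$ and $\mathcal U=\{U:|U|\ge j\}$. For large $d$,
$$\nu_\gamma(\mathcal U)\ge\tfrac12,\qquad\nu_\gamma(\mathcal U)-\nu_{\gamma'}(\mathcal U)\ge c\min\{(\gamma-\gamma')\sqrt d,1\}. \tag{6}$$
The first inequality holds because a binomial median is at least the integer part of the mean. The difference in the second equals
$$\int_{\gamma'}^\gamma d\cdot\Pr\{\mathrm{Bin}(d-1,s)=j-1\}\,\mathrm ds.$$
By Stirling's formula, the integrand is at least $c\sqrt d$ when $\gamma-s\le d^{-1/2}$.

### C.2 Proof of Theorem 3

Put $\epsilon=e^{-d/10^4}$ and $u=\sqrt{2\log(1/\epsilon)}$, and take $d$ large. Choose the theorem's constant $c$ small enough that its hypotheses imply $r\ge\epsilon^{1/16}$ and $n+\zeta^2\le\epsilon^{-1/2}$. Every atom of $\nu_\gamma$ and $\nu_{\gamma'}$ is at most $0.96^d\le\epsilon^2$.

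**Reduction to prior draws.** Pathwise conditioning represents a posterior draw as $h=m_0+v+e$, where
$$v\sim N(0,K),\qquad e=KH^\top V^{-1}(y-Hm_0-Hv-\sigma\xi).$$
The matrix $KH^\top V^{-1}HK$ has rank at most $n$ and is dominated by $K$. Also $\|K\|_{\rm op}\le N\epsilon^2$. Adding the squared mean and the variance of $e$ gives
$$\mathbb E\|e\|_2^2\le(\zeta^2+n)\epsilon^2\le\epsilon^{3/2}. \tag{7}$$
The same holds for $h'=m_0+v'+e'$. Given any coupling of $(h,h')$, sample $v$ and $v'$ from their conditional laws given $h$ and $h'$, respectively. We assume nothing about the joint law of $(v,v')$.

**A linear test.** Let $P$ project onto the characters in $\mathcal U$, and put
$$G=\nu_\gamma(\mathcal U)-\nu_{\gamma'}(\mathcal U),\qquad g=Pv/\sqrt{\nu_\gamma(\mathcal U)} .$$
By (6), $G\ge c\min\{r\sqrt d,1\}$. The field $g$ is Gaussian with unit variance at every point, and $\langle1,g\rangle=0$. Its spectral measure satisfies $\tilde\nu\le2\nu_\gamma$.

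The variables $\|Pv\|_2^2$ and $\|Pv'\|_2^2$ have means $\nu_\gamma(\mathcal U)$ and $\nu_{\gamma'}(\mathcal U)$, and variances at most $2\epsilon^2$. Therefore
$$\langle v-v',g\rangle\ge\frac{\|Pv\|_2^2-\|Pv'\|_2^2}{2\sqrt{\nu_\gamma(\mathcal U)}}\ge\frac G2-\mathcal E_0, \tag{8}$$
for some $\mathcal E_0\ge0$ with $\mathbb E\mathcal E_0\le3\epsilon$.

**A test supported on peaks.** Let $\varphi$ be the standard normal density and $\psi(z)=\mathbf 1\{z>u\}/\varphi(u)$. For a standard normal $Z$ and $u\ge3$, Mills' inequality gives
$$c_0:=\mathbb E\psi(Z)\le1/u,\qquad\mathbb E[Z\psi(Z)]=1,\qquad\mathbb E\psi(Z)^2\le e^{u^2/2}=1/\epsilon .$$
Expand $\psi$ in orthonormal Hermite polynomials, with coefficients $c_l$. Then
$$\psi(g)=c_0+g+w,$$
where $w$ collects the terms of degree at least two. By Mehler's formula, $w$ has spectral measure $\sum_{l\ge2}c_l^2\tilde\nu^{*l}$. Its total mass is $\mathbb E\|w\|_2^2\le1/\epsilon$.

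**Spectral separation.** Let $P_0$ project onto the characters with $|U|\le(\gamma+0.01)d$. Since $\gamma'<\gamma$, Hoeffding's inequality gives
$$\mathbb E\|(I-P_0)v\|_2^2\le\epsilon^2,\qquad\mathbb E\|(I-P_0)v'\|_2^2\le\epsilon^2 .$$

For $l\ge2$ we have $\tilde\nu^{*l}\le4\,\nu_{\gamma_2}*\tilde\nu^{*(l-2)}$. If $U\sim\nu_{\gamma_2}$ and $U_0$ is fixed, the coordinates belong to $U\triangle U_0$ independently, each with probability $\gamma_2$ or $1-\gamma_2$. Both probabilities are at least $\gamma+0.02$. Hoeffding's inequality gives $\tilde\nu^{*l}\{|U|\le(\gamma+0.01)d\}\le4\epsilon^2$ for every $l\ge2$. Summing over $l$,
$$\mathbb E\|P_0w\|_2^2\le4\epsilon .$$

Split each inner product along $P_0$ and $I-P_0$. Cauchy–Schwarz gives, for any joint law,
$$\mathbb E|\langle v,w\rangle|\le3\epsilon^{1/2},\qquad\mathbb E|\langle v',w\rangle|\le3\epsilon^{1/2},\qquad\mathbb E|\langle1,w\rangle|\le2\epsilon^{1/2}. \tag{9}$$

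**Responses.** Expand
$$\langle h-h',\psi(g)\rangle=\langle v-v',g\rangle+c_0\langle v-v',1\rangle+\langle v-v',w\rangle+\langle e-e',\psi(g)\rangle .$$
The second term has expected absolute value at most $2\epsilon$. By (7), the last has expected absolute value at most $2\epsilon^{1/4}$. Together with (8) and (9), this gives an $\mathcal E\ge0$ with $\mathbb E\mathcal E\le C\epsilon^{1/4}$ such that
$$\langle h-h',\psi(g)\rangle\ge G/2-\mathcal E,\qquad\langle1,\psi(g)\rangle\le1/u+\mathcal E .$$

By Markov's inequality, $\mathcal E\le\epsilon^{1/8}$ except with probability $C\epsilon^{1/8}$. For large $d$, we have $\epsilon^{1/8}\le\min\{G/4,1/u\}$. Since $\psi\ge0$, on this event
$$\max_x\,(h-h')(x)\ge\frac{G/4}{2/u}=\frac{uG}{8}\ge c\min\{rd,\sqrt d\}.$$
Testing $h'-h$ against $\psi(-g)$ gives the same bound for $\max_x(h'-h)(x)$.

**Contrasts.** Posterior variances are at most one. If both means are at least $B\ge4\sqrt{\log N}$, then $h$ and $h'$ are everywhere at least $B/2$, except with probability $2Ne^{-B^2/8}\le2/N$.

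On the intersection of these events, $h^2-h'^2=(h-h')(h+h')$ takes a value at least $BuG/8$ and a value at most $-BuG/8$. One of the two differs from its value at $i_\star$ by at least $BuG/8$. The total failure probability is at most $N^{-c}$ after decreasing $c$. □

### C.3 Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* Use Theorem 1(a) with $\pi_i\uparrow1/N$. The Gaussian maximal inequality gives
$$W(0,r)\le r\sqrt{\tfrac12\log N}\,\sqrt{2\log(2N)}\le r\log(2N).$$
Any coupling gives $W(0,r)\le2\sqrt{2\log(2N)}$.

For the lower bound, adding designs cannot decrease $W$. For bounded $N$, take two designs at distance one and compare $\mathbb E|h(1)-h(2)|$ under the two priors. This gives $W(0,r)\ge cr$. For large $N$ we may assume $N=2^d$, and Theorem 3 covers $r\ge r_0:=N^{-c}$.

If $r<r_0$, let $j=\lceil r_0/r\rceil$. Then $r_0\le jr\le2r_0$, so Theorem 3 gives $W(0,jr)\ge cjr\log N$. By the triangle inequality, $W(lr,(l+1)r)\ge cr\log N$ for some $l<j$. Rescaling the cube by $e^{-lr}$ moves this pair to $(0,r)$. □

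*Proof of Proposition 5.* The field $h^2-1$ has covariance $2K(x,x')^2$ and spectral measure $2\nu_{\gamma_2}$. The nonconstant Walsh coefficients of $x\mapsto D_x(h)$ are the negatives of those of $h^2$.

Let $\mathcal U_2=\{U:|U|\ge\lfloor\gamma_2d\rfloor\}$ and $\gamma_2'=2\gamma'(1-\gamma')$. Then $\gamma_2-\gamma_2'\ge\gamma-\gamma'$. Projection onto $\mathcal U_2$, the reverse triangle inequality and (6) give
$$\big(\mathbb E\|D(h)-D(h')\|_2^2\big)^{1/2}\ge\sqrt{2\nu_{\gamma_2}(\mathcal U_2)}-\sqrt{2\nu_{\gamma_2'}(\mathcal U_2)}\ge c\min\{r\sqrt d,1\}.$$
Under a Gaussian coupling, $\Delta q_i=0$, $\Delta b_i=0$ and $\Delta T_i$ has rank at most four. Hence
$$\mathbb E(\Delta D_i)^2=2\|\Delta T_i\|_{\rm HS}^2\le8\|\Delta T_i\|_{\rm op}^2.$$
Some design therefore has $\|\Delta T_i\|_{\rm op}\ge c\min\{r\sqrt d,1\}$. Insert this in (2) and use $t\ge\log N$. □

## D EXPECTED REGRET AND CELL COUNT

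*Proof of Proposition 6.* The mean of $f_h(i_\star)$ does not depend on $\lambda$. It suffices to treat
$$\Psi(h)=-\tau^{-1}\log\sum_ie^{-\tau f_h(i)},$$
which is within $\tau^{-1}\log N$ of $\min_if_h(i)$. Let $w_i\propto e^{-\tau f_h(i)}$ sum to one, and put $z_i=2h(i)/m$. Then $\nabla_i\Psi=w_iz_i$ and
$$\operatorname{tr}\nabla_i\nabla_j\Psi=\mathbf 1_{i=j}\,w_i(2-\tau\|z_i\|^2)+\tau w_iw_j\langle z_i,z_j\rangle .$$
Entrywise, $\partial_\lambda K_{ij}=-2K_{ij}\log K_{ij}\in[0,2(1-K_{ij})]$, and this vanishes on the diagonal. Gaussian interpolation gives
$$|\partial_\lambda\mathbb E\Psi|=\frac{a^2}2\Big|\sum_{i,j}\partial_\lambda K_{ij}\,\mathbb E\operatorname{tr}\nabla_i\nabla_j\Psi\Big|\le a^2\tau\,\mathbb E\sum_{i,j}w_iw_j(1-K_{ij})|\langle z_i,z_j\rangle| .$$
With $v=h-m_0$, Gaussian integration by parts gives
$$\mathbb E\sum_iw_i\langle v(i),z_i\rangle=2a^2-a^2\tau\,\mathbb E\sum_{i,j}w_iw_j\Big[\frac{\|z_i\|^2+\|z_j\|^2}{2}-K_{ij}\langle z_i,z_j\rangle\Big].$$
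The bracket is at least $(1-K_{ij})|\langle z_i,z_j\rangle|$. Also $\langle v(i),z_i\rangle\ge2\langle v(i),m_0(i)\rangle/m$. Thus
$$|\partial_\lambda\mathbb E\Psi|\le2a^2+\frac2m\,\mathbb E\max_i\langle-v(i),m_0(i)\rangle\le2a^2+2a\beta\sqrt{2\log N/m}.$$
Integrate in $\lambda$ and let $\tau\to\infty$. □

*Proof of Corollary 7.* Write $h=B+v$ with $B=5\sqrt{\log N}$. We first locate the regret uniformly over $\lambda\in[0,1]$.

Let $j=\lceil20\log d\rceil$. Greedy packing gives at least $N/(d+1)^j$ vertices at pairwise Hamming distance at least $j$. Their correlations are at most $0.92^j\le1/d$. Compare them with independent Gaussians of variance $1-1/d$ using the Sudakov–Fernique inequality. With the Gaussian maximal inequality, this gives
$$\mathbb E\min_xv(x)=-\sqrt{2\log N}+o(1).$$
The Gaussian Poincaré inequality gives $\operatorname{Var}(\min_xv(x))\le1$.

Except with probability $1/N$, the field $h$ is positive everywhere. In that case $R=(B+v(i_\star))^2-(B+\min_xv(x))^2$. Put $R_0=B^2-(B-\sqrt{2\log N})^2$. By Chebyshev's inequality, there is a constant $C_\alpha$ such that, for large $N$,
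$$\Pr\nolimits_\lambda\{|R-R_0|>C_\alpha B\}\le\alpha/4\qquad(0\le\lambda\le1).$$
Take $\varepsilon=R_0+2C_\alpha B$, so that $p_\lambda(\varepsilon)\le\alpha/4$.

If $\eta>3C_\alpha B$, the right side of (1) is at least $1-\alpha/4>\alpha$. A successful certificate must therefore use $\eta\le3C_\alpha B$ and $\rho\le\alpha$. By Theorem 3, a parameter at distance $r\ge N^{-c}$ from its anchor must satisfy
$$c\min\{r\log N,\sqrt{\log N}\}\le3C_\alpha.$$
For large $N$, every cell thus has radius $O(1/\log N)$, and $\Omega(\log N)$ cells are needed. The same argument covers the source paper's one-sided shift, which is admissible at budget $2\rho\le2\alpha<1$.

Conversely, take $\rho=\alpha/2$. By (4), the shift $\eta=C_\alpha B$ is admissible when $r$ is at most a sufficiently small multiple of $1/\log N$. The right side of (1) is then at most $3\alpha/4$, so $O(\log N)$ cells suffice. □
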